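# The Minimax Delay of Data-Efficient Quickest Change Detection in a Decentralized System

Claude

*Autonomous unpublished manuscript*

**Abstract:** A network of sensors monitors an environment whose distribution changes at an unknown time. Each sensor decides by itself when to observe, without feedback or a shared clock, and sensor $\ell$ may be on for a fraction $\beta_\ell$ of the time before the change. Existing optimality results for such networks fix these duty cycles and let the false alarm rate $\alpha$ vanish, a limit in which the duty cycles drop out of the leading term. Here the minimax delay is determined as a function of $\alpha$ and all the $\beta_\ell$ together, whenever $\alpha$ is below a fixed power of $\min_\ell\beta_\ell/2$. The additive error is logarithmic in the smallest duty cycle and independent of $\alpha$. The delay is the mean time needed to collect $|\log\alpha|$ nats of information when the sensors start observing at independent exponential times with explicit rates. It is attained by an algorithm with memoryless sleep periods. It is also shown that, with or without a shared clock, the centralized delay is attainable to first order if and only if $\beta_\ell|\log\alpha|\to\infty$ at every sensor.

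## 1. INTRODUCTION

A battery-powered network that watches a structure or a habitat may wait for years before anything happens. Its sensors must sleep most of the time, and the designer needs to know how much detection delay this costs.

Banerjee and Veeravalli (2015a) posed this question in the decentralized framework of Veeravalli (2001) and Mei (2005). Each sensor switches itself on and off subject to a pre-change duty cycle constraint $\beta_\ell$, and a fusion center must detect the change subject to a false alarm constraint $\alpha$. They proved that for fixed $\beta_\ell$, as $\alpha\to0$, their DE-All algorithm has the first-order delay of the Centralized CuSum algorithm. The lower bound in that result ignores the duty cycles. It therefore does not say what sleep costs, how small the duty cycles can be made, or how the sensors ought to sleep.

In this paper we answer these three questions. Let $D_\ell$ be the Kullback-Leibler divergence at sensor $\ell$, and let $\kappa_\ell$ be the random walk constant defined in (4.1). Take independent exponential variables $E_\ell$ with rates $\kappa_\ell\beta_\ell$, and define $T$ by
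$$\sum_{\ell=1}^L D_\ell\,(T-E_\ell)^+=|\log\alpha| .$$
We show that the minimax delay of an unsynchronized network is $\mathbb E[T]$, up to an error $O(\log(2/\min_\ell\beta_\ell))$ that is uniform in $\alpha$. The duty cycles may vanish with $\alpha$, at different speeds for different sensors. The optimal algorithm runs a CuSum test at each sensor and sleeps for a geometric time after each reset.

The main work is the lower bound, which covers all adaptive and randomized sampling rules. We first show that every sensor has histories after which it needs about $1/(\kappa_\ell\beta_\ell)$ slots or more, on average, to react to a change. A bound on the mean is not enough, because the network delay is a nonlinear function of the reaction times. We therefore move the change point to the moment when the remaining reaction time has the largest mean. From that moment the reaction time is less variable than an exponential variable. Since the network delay is concave in the reaction times, exponential reaction times are the best possible.

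When the sensors share a clock, we determine the order of the delay due to sleep, but not its exact constant. In the regime studied by Banerjee and Veeravalli, a clock can at most halve this delay, up to the same logarithmic error, and the factor one half is sharp.

## 2. Problem Formulation

There are $L$ sensors. Sensor $\ell$ counts slots $j=1,2,\dots$ from the moment it is switched on. The observation $X_{j,\ell}$ has density $f_{0,\ell}$ before the change and $f_{1,\ell}$ from the change on. Given the change point, all observations are independent. We assume that $f_{0,\ell}$ and $f_{1,\ell}$ are distinct and mutually absolutely continuous, and that
$$\xi_{j,\ell}=\log\frac{f_{1,\ell}(X_{j,\ell})}{f_{0,\ell}(X_{j,\ell})}$$
has finite variance after the change. We write
$$D_\ell=D(f_{1,\ell}\,\|\,f_{0,\ell}),\qquad D=\sum_\ell D_\ell,\qquad D_*=\min_\ell D_\ell .$$

Let $S_{j,\ell}=1$ if $X_{j,\ell}$ is taken and $S_{j,\ell}=0$ if it is skipped. The information $\mathcal I_{j,\ell}$ consists of the observations taken and the private random numbers drawn by sensor $\ell$ up to slot $j$. The decision $S_{j,\ell}$ may be any function of $j$, $\mathcal I_{j-1,\ell}$ and a fresh random number. The message sent in slot $j$ may be any function of $\mathcal I_{j,\ell}$. Nothing is sent back to the sensors.

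Slot $n\ge1$ of the fusion center is slot $n+\theta_\ell$ of sensor $\ell$. The offset vector $\theta$ belongs to a set $\Theta$ and is unknown to the sensors. The fusion center may know $\theta$ and may randomize. It raises alarms on the basis of the messages received so far, and monitoring continues after each alarm.

Let $\mathcal F_n$ be all the information in the network at time $n$, and let $\mathcal N_n$ be the number of alarms up to time $n$. We write $\mathbb P^\theta_\gamma$ for the law when the first post-change slot of the fusion center is $\gamma$, and $\tau_\gamma$ for the first alarm at or after $\gamma$. The pre-change duty cycle, the false alarm rate and the delay in the sense of Lorden (1971) are
$$\mathsf{PDC}_\ell=\limsup_{N\to\infty}\frac1N\,\mathbb E_\infty\sum_{j=1}^N S_{j,\ell},\qquad 
\mathsf{FAR}=\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\frac{\mathbb E^\theta_\infty[\mathcal N_n]}{n},$$
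$$\mathsf{WADD}=\sup_{\theta\in\Theta}\ \sup_{\gamma\ge1}\ \operatorname{ess\,sup}\ \mathbb E^\theta_\gamma[\tau_\gamma-\gamma\mid\mathcal F_{\gamma-1}].$$

**Problem 2.1 (no common clock).** Let $\Theta=\{0,1,2,\dots\}^L$. Given $\alpha\in(0,1)$ and $\beta_\ell\in(0,1]$, minimize $\mathsf{WADD}$ subject to $\mathsf{FAR}\le\alpha$ and $\mathsf{PDC}_\ell\le\beta_\ell$ for all $\ell$. The infimum is denoted by $\mathsf{WADD}^*$.

**Problem 2.2 (common clock).** Solve the same problem with $\Theta=\{0\}$. The infimum is denoted by $\mathsf{WADD}^*_{\rm c}$.

Banerjee and Veeravalli (2015a) allow a common clock, although their algorithm does not use one. They also work with a single stopping time, whereas we use repeated alarms, as in Shiryaev (1963). Some such change is needed for a lower bound to involve the $\beta_\ell$ at all. With a single stopping time, a policy could take every observation up to a fixed time much larger than $1/\alpha$, stop by then, and never observe again, so that $\mathsf{PDC}_\ell=0$. Cao (2026) gives a related example. With repeated alarms, both constraints are averages over the actual period of operation.

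Throughout the paper,
$$A=|\log\alpha|,\qquad \beta_*=\min_\ell\beta_\ell,\qquad \lambda=\log(2/\beta_*).$$
The letter $K$ denotes a finite constant that depends only on $L$ and the densities, and may change from line to line.

## 3. Change Detection with Observation Control: Existing Literature

Without a duty cycle constraint, the optimal delay is $(1+o(1))A/D$, and it is attained by the CuSum algorithm of Page (1954); see Lorden (1971) and Lai (1998). Mei (2005) obtained the delay $A/D+O(\sqrt A)$ with binary messages. Fellouris and Moustakides (2012) studied schemes with a bounded loss. In all these works every observation is taken.

The DE-CuSum algorithm of Banerjee and Veeravalli (2013) puts a sensor to sleep whenever its statistic becomes negative, for a time proportional to the truncated undershoot. The DE-All algorithm uses this rule at every sensor and stops when all the local statistics exceed their thresholds. Its delay is $A/D+O(\sqrt A)$ for fixed duty cycles. Banerjee and Veeravalli (2015b) treat changes that affect an unknown subset of the sensors, again to first order and for fixed duty cycles. Control of sleep or censoring through feedback is studied by Premkumar and Kumar (2008) and Ren et al. (2015).

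For a single stream, sequential tests separated by idle periods go back at least to Assaf and Ritov (1989). Chandar and Tchamkerten (2015) found how far the sampling rate can be lowered without loss in transient change detection.

The closest lower bound that we know is due to Cao (2026), for one stream of binary labels with a composite null hypothesis. There, a sampling rate $\beta$ is shown to add at least $1/\beta$ to the delay, up to terms logarithmic in $\beta$ and $A$, so that $\beta\asymp1/A$ is the critical scale. The upper bound in that paper has a coefficient of the same form as our $1/\kappa_\ell$, and the optimal coefficient is left open. For known densities, the case $L=1$ of Theorem 5.1 identifies this coefficient.

We borrow two ideas. The weights placed on CuSum resets in Section 7 come from the optimality proof of Moustakides (1986). The comparison with the exponential law is the classical one for distributions that are new better than used in expectation; see Barlow and Proschan (1975).

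## 4. The RS-CuSum Algorithm

Let $\Sigma_{k,\ell}=\xi_{1,\ell}+\dots+\xi_{k,\ell}$ and $\tau_{\ell-}=\inf\{k\ge1:\Sigma_{k,\ell}<0\}$. When a single sensor is discussed, $\mathbb P_j$ denotes the law with the change at its own slot $j$. Put
$$c_\ell=\mathbb E_\infty[\tau_{\ell-}],\qquad q_\ell=\mathbb P_1(\tau_{\ell-}=\infty),\qquad 
\kappa_\ell=\frac{q_\ell}{c_\ell}\in(0,1],\qquad m_\ell=\frac1{\kappa_\ell\beta_\ell}.\tag{4.1}$$
By Spitzer's formulas (Siegmund, 1985, Chapter VIII),
$$\kappa_\ell=\exp\Big\{-\sum_{k\ge1}\frac1k\big[\mathbb P_1(\Sigma_{k,\ell}<0)+\mathbb P_\infty(\Sigma_{k,\ell}\ge0)\big]\Big\}.$$

**Algorithm 4.1 (Random-Sleep CuSum, $\Pi_{\rm RS}$).** Each sensor starts idle, with statistic $C_\ell=0$. The fusion center starts with $V_0=0$. In each slot:

1. An active sensor takes the observation. An idle sensor takes it with probability
$$p_\ell=\frac{\beta_\ell}{\beta_\ell+c_\ell(1-\beta_\ell)} .$$
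2. A sensor that takes an observation transmits its log likelihood ratio and adds it to $C_\ell$. If the result is nonnegative, the sensor is active. Otherwise it becomes idle and sets $C_\ell=0$.
3. The fusion center adds the values it receives to $V_{n-1}$, obtaining $\tilde V_n$. If $\tilde V_n\ge A$, it raises an alarm and sets $V_n=0$. Otherwise it sets $V_n=\max\{\tilde V_n,0\}$.

A sensor needs to know only its own densities and duty cycle, and it is silent when it does not observe. The fusion center does not use the offsets. In contrast to the DE-CuSum algorithm, the sleep time is random and ignores the undershoot.

## 5. Optimality of the RS-CuSum Algorithm

For $w\in[0,\infty)^L$ and $x\in\mathbb R$, define
$$g(t,w)=\sum_\ell D_\ell(t-w_\ell)^+,\qquad 
T(x,w)=\min_{\emptyset\ne\mathcal K\subseteq\{1,\dots,L\}}\frac{x+\sum_{\ell\in\mathcal K}D_\ell w_\ell}{\sum_{\ell\in\mathcal K}D_\ell}.$$
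For $x>0$, $T(x,w)$ is the solution $t$ of $g(t,w)=x$. Let $E=(E_1,\dots,E_L)$ have independent exponential coordinates with means $m_\ell$, and set
$$\Psi(A)=\mathbb E[T(A,E)].$$

**Theorem 5.1.** *There is a constant $K_0$, depending only on $L$ and the densities, with the following property. For all $\alpha$ and $\beta_1,\dots,\beta_L$ with $A\ge K_0\lambda$, the policy $\Pi_{\rm RS}$ is feasible for Problem 2.1, and*
$$\Psi(A)-K_0\lambda\ \le\ \mathsf{WADD}^*\ \le\ \mathsf{WADD}(\Pi_{\rm RS})\ \le\ \Psi(A)+K_0\lambda .$$

**Theorem 5.2.** *Under the same condition,*
$$\frac1{2L}\Big(\Psi(A)-\frac AD\Big)-K_0\lambda\ \le\ \mathsf{WADD}^*_{\rm c}-\frac AD\ \le\ \Psi(A)-\frac AD+K_0\lambda .$$
*If also $A\ge2D\max_\ell m_\ell$, the factor $1/(2L)$ can be replaced by $1/2$.*

Both theorems are proved in Section 7. The formula in Theorem 5.1 contains three regimes.

**Corollary 5.1.** *Assume $A\ge K_0\lambda$.*

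*(i) If $A\ge K\lambda/\beta_*$ with $K$ large enough, and in particular if the duty cycles are fixed and $\alpha\to0$, then*
$$\mathsf{WADD}^*=\frac{|\log\alpha|}{D}+\sum_{\ell=1}^L\frac{D_\ell}{D}\,\frac1{\kappa_\ell\beta_\ell}+O(\lambda).$$

*(ii) If $\alpha\to0$ and $\beta_\ell A\to a_\ell\in(0,\infty)$ for all $\ell$, then $\mathsf{WADD}^*/A\to\mathbb E[T(1,E')]$, where the $E'_\ell$ are independent exponential variables with rates $\kappa_\ell a_\ell$.*

*(iii) If the ratios $\beta_\ell/\beta_*$ are bounded and $\beta_*A\to0$, then $\mathsf{WADD}^*\sim1/\sum_\ell\kappa_\ell\beta_\ell$.*

*Proof.* We have
$$\frac AD\le T(A,E)\le\frac{A+\sum_\ell D_\ell E_\ell}{D},\tag{5.1}$$
with equality on the right when $\max_\ell E_\ell\le A/D$. The mean gap on the right is thus at most $\sum_\ell\mathbb E[E_\ell;E_\ell>A/D]$, which is bounded under the condition in (i). Part (ii) follows from the homogeneity of $T$. Part (iii) follows from $0\le T(A,E)-\min_\ell E_\ell\le A/D_*$. ∎

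In the first regime all the sensors are awake before the alarm. In the third, the first sensor to wake detects the change alone. In the second, a random subset takes part.

**Corollary 5.2.** *Let $\alpha\to0$, with duty cycles that may depend on $\alpha$. In each of Problems 2.1 and 2.2, the optimal delay is $(1+o(1))|\log\alpha|/D$ if and only if $\beta_*|\log\alpha|\to\infty$.*

*Proof.* Sufficiency follows from the two theorems and (5.1). Conversely, suppose that $\beta_1\le a/A$ along a subsequence. Relax the constraints to $\beta_1=a/A$ and $\beta_\ell=1$ for $\ell>1$. Then $\lambda=o(A)$. Also $\Psi(A)/A$ has a limit strictly greater than $1/D$, because $T(1,w)>1/D$ for $w\neq0$. Now apply Theorem 5.2 and $\mathsf{WADD}^*\ge\mathsf{WADD}^*_{\rm c}$. ∎

Because the optimal sampling rule is local, it remains optimal when the set of affected sensors is unknown. Let $\Psi_{\mathcal K}$ be the function $\Psi$ for the sensors in $\mathcal K$.

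**Corollary 5.3.** *Assume $A\ge K_0\lambda$, with $K_0$ valid for every subset of the sensors. Let the fusion center run step 3 of Algorithm 4.1 separately for each nonempty subset, with threshold $A+L\log2$. This policy is feasible for Problem 2.1. If the change affects exactly the sensors in $\mathcal K$, its delay is at most $\Psi_{\mathcal K}(A)+K\lambda$. No feasible policy, even one designed for $\mathcal K$, has delay below $\Psi_{\mathcal K}(A)-K\lambda$.*

*Proof.* Apply Theorem 5.1 to each subset. The false alarm rates add up to at most $\alpha$, and $\Psi_{\mathcal K}$ is Lipschitz with constant $1/D_*$. For the lower bound, regard the data of the unaffected sensors as randomization at the fusion center. ∎

## 6. Examples

**Two identical sensors.** Put $a=A/D_1$. Then $T(A,E)=\min_\ell E_\ell+\frac a2+\frac12\min\{|E_1-E_2|,a\}$, and so
$$\mathsf{WADD}^*=\frac a2+\frac1{\kappa\beta}\Big(1-\frac12e^{-\kappa\beta a}\Big)+O\big(\log(2/\beta)\big).$$
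For a change from $\mathcal N(0,1)$ to $\mathcal N(\delta,1)$, we have $\kappa=\exp\{-2\sum_kk^{-1}\Phi(-\delta\sqrt k/2)\}$, where $\Phi$ is the standard normal distribution function. This is about $0.063$ for $\delta=0.4$.

**The DE-All algorithm.** Consider $L$ identical sensors. A DE-CuSum sensor alternates runs of mean length $c$ with sleep periods. To meet the duty cycle constraint, the sleep periods must have mean at least $c(1-\beta)/\beta$. The DE-All algorithm cannot stop while any sensor sleeps, so its worst-case delay is at least $c(1-\beta)/\beta$. In regime (iii) this is asymptotically $Lq$ times the optimal delay, a ratio that grows with the network.

**A common clock helps.** For identical sensors, let $P$ be the smallest multiple of $L$ with $P\ge c/\beta$. Modify Algorithm 4.1 so that an idle sensor $\ell$ observes exactly in the slots congruent to $\ell P/L$ modulo $P$. At most one run starts per period, so $\mathsf{PDC}_\ell\le\beta$.

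After the change, the waits until the first scheduled slots average at most $P(L+1)/(2L)$ over the sensors. From then on, a sensor has at most $(1-q)/q$ failed runs on average, and each costs at most $P$ skipped slots. Wald's identity and the overshoot bound (7.7) below, which holds for every sampling rule, give
$$\mathsf{WADD}^*_{\rm c}\le\frac AD+\frac1{\kappa\beta}\Big(1-q\,\frac{L-1}{2L}\Big)+K .$$
Comparison with Corollary 5.1(i) shows that the two problems have different answers. Taking $L$ large and $q$ close to one shows that the factor $1/2$ in Theorem 5.2 cannot be improved.

## 7. Proof of Theorems 5.1 and 5.2

We first fix notation. The theorems are then proved with the help of four lemmas, which are established in Section 7.5. We label the sensors so that $\beta_1=\beta_*$, and take $K_0\ge2$, so that $A\ge1$. The constants $K$ do not depend on $K_0$.

### 7.1. Notation and elementary facts

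The function $T$ is concave and nondecreasing in $(x,w)$. It is Lipschitz with constant $1/D_*$ in $x$ and with constant $1$ in each $w_\ell$. Moreover,
$$T(g(t,w),w)=\max\{t,\min_\ell w_\ell\}.\tag{7.1}$$

Sampling decisions precede the observations. Hence the log likelihood ratios that a sensor takes under $\mathbb P_\infty$, or after the change, are the successive terms of an i.i.d. sequence. We extend this sequence by independent copies if the sensor stops observing.

Let $\varrho=\max_\ell\int\sqrt{f_{0,\ell}f_{1,\ell}}<1$. Then $\mathbb E_1[e^{-\xi/2}]=\mathbb E_\infty[e^{\xi/2}]\le\varrho$ and $\mathbb E_1[e^{-\xi}]=1$. For every sensor and $b\ge0$, it follows that
$$\mathbb P_\infty(\tau_->k)\le\varrho^k,\qquad \mathbb P_1(\Sigma_k\le b)\le e^{b/2}\varrho^k,\qquad \mathbb P_1\big(\inf_k\Sigma_k<-b\big)\le e^{-b}.\tag{7.2}$$
We use the levels $b_\ell=2\log(1/\beta_\ell)+K_1$, where $K_1$ is chosen in Lemma 7.1. We also put $m'_\ell=m_\ell(1-4\beta_\ell)^+$, so that $0\le m_\ell-m'_\ell\le K$.

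**Information collected after the change.** Number the post-change slots $t=1,2,\dots$, and let $Z(t)$ be the sum of all the log likelihood ratios taken in the first $t$ of them. Suppose that $W_\ell$ is a finite stopping time of sensor $\ell$, in this numbering, that occurs no later than the first time its own post-change sum exceeds $b_\ell$. Define
$$B(t)=\sum_\ell\sum_{W_\ell<i\le t}S_{i,\ell}D_\ell,\qquad 
M(t)=\sum_\ell\sum_{W_\ell<i\le t}S_{i,\ell}(\xi_{i,\ell}-D_\ell),\qquad 
\Xi=\sum_\ell\sum_{1\le i\le W_\ell}S_{i,\ell}|\xi_{i,\ell}| .$$
By (7.2), the mean number of observations taken up to $W_\ell$ is at most $K(1+b_\ell)$. With Wald's identity, this gives
$$|Z(t)-B(t)-M(t)|\le\Xi,\qquad \mathbb E[\Xi]\le K\lambda,\qquad B(t)\le g(t,W).\tag{7.3}$$

Enlarge the filtration so that at time $t$ it contains the information of each sensor $\ell$ up to $\max\{t,W_\ell\}$. Then $W$ is known at time zero. Given the pre-change history, the sensors evolve independently. So on $\{W_\ell<t\}$, the enlargement reveals nothing about the observation of sensor $\ell$ in slot $t$. Thus $M$ is a martingale and $M^2-vB$ is a supermartingale in this filtration, where $v=\max_\ell\operatorname{Var}_1(\xi_{1,\ell})/D_\ell$. For every integrable stopping time $\eta$,
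$$\mathbb E[M(\eta)\mid W]=0,\qquad \mathbb E[M(\eta)^2\mid W]\le v\,\mathbb E[B(\eta)\mid W].\tag{7.4}$$

To account for the fluctuations of $M$, let $s^2=v(2A+D)$, let $\chi$ have density $\frac12(1+x^2)^{-3/2}$ on $\mathbb R$, and put
$$\tilde T(w)=\mathbb E[T(A+s\chi,w)].$$
This function is also concave, nondecreasing and $1$-Lipschitz in each coordinate.

**Wake-up times of an arbitrary sensor.** Consider one sensor and drop its index. Let $\Lambda_j=\sum_{i\le j}S_i\xi_i$, in local time. Given a starting slot $n\ge0$, set $H_n=0$ and, for $j>n$,
$$\tilde H_j=H_{j-1}+S_j\xi_j,\qquad H_j=\tilde H_j\,\mathbb I\{0\le\tilde H_j\le b\}.$$
This statistic is used only in the analysis. Slot $j$ is a *crossing* if $\tilde H_j>b$. For $k\ge n$, let $\sigma_k$ be the first crossing after $k$, possibly infinite. By induction,
$$\Lambda_j-\Lambda_k\le\tilde H_j\qquad\text{for }k<j\le\sigma_k.\tag{7.5}$$
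If the last pre-change slot of the sensor is $J\ge n$, its *wake-up time* is
$$W=\min\{\sigma_J-J,\lceil m^2\rceil\}.$$
By (7.5), the bounds (7.3) and (7.4) apply to these times.

**Marked slots.** Slot $j$ of a sensor is *marked* if $S_j=0$ or $\Lambda_j<\min_{0\le i<j}\Lambda_i$. The first $N$ slots contain at least as many marks as there are strict descending ladder epochs in the first $N$ steps of the sensor's random walk. Hence, for fixed $n$ and large $N$, the mean number of marks in $(n,N]$ under $\mathbb P_\infty$ is at least $N/(2c)$.

Call a slot of the fusion center marked if it is marked at sensor 1. Let $R_\gamma$ be the number of marked slots in $[\gamma-1,\tau_\gamma-1]$. Among the $\gamma$ that follow a marked slot and share a value of $\tau_\gamma$, the numbers $R_\gamma$ are distinct positive integers. Since $\sum_{r\ge1}1/(r(r+1))=1$, we have on every path and for every $k$,
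$$\sum_{\gamma=1}^k\frac{\mathbb I\{\gamma-1\text{ is marked},\ \tau_\gamma<\infty\}}{R_\gamma(R_\gamma+1)}\le\mathcal N_k+1.\tag{7.6}$$

### 7.2. The upper bounds

Before the change, a sensor using Algorithm 4.1 alternates runs of mean length $c_\ell$ with sleep periods of mean length $(1-p_\ell)/p_\ell=c_\ell(1-\beta_\ell)/\beta_\ell$. By the renewal reward theorem, $\mathsf{PDC}_\ell=\beta_\ell$. Next,
$$e^{V_n}+e^A\,\mathbb I\{\text{alarm at }n\}\le1+e^{\tilde V_n},\qquad \mathbb E_\infty[e^{\tilde V_n}]=\mathbb E_\infty[e^{V_{n-1}}].$$
Summing over $n$ gives $\mathbb E^\theta_\infty[\mathcal N_n]\le\alpha n$ for every $\theta$. So the policy is feasible.

Fix $\theta$, $\gamma$ and the pre-change history. An alarm is raised no later than $\eta=\inf\{t:Z(t)\ge A\}$.

Let $G_\ell$ be the total number of slots that sensor $\ell$ skips after the change. The sensor is idle after every skipped slot. So, from the idle state, $G_\ell$ is geometric on $\{0,1,\dots\}$, with mean
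$$\frac{1-p_\ell}{p_\ell q_\ell}=(1-\beta_\ell)m_\ell\le m_\ell-1 .$$
From an active state it is stochastically smaller. In either case $\mathbb P(G_\ell\ge r)\le(1-1/m_\ell)^r$, so $G_\ell$ is stochastically smaller than $E_\ell$. The $G_\ell$ are independent. By (7.2), the last time that each sensor's random walk is below $A$ is integrable, and hence $\mathbb E[\eta]<\infty$.

We next bound the overshoot. Call a slot busy if some sensor observes in it. In a busy slot the conditional mean of $e^{-Z/2}$ is multiplied by at most $\varrho$, and in other slots $Z$ does not move. So, from any finite stopping time $t_0$,
$$\mathbb E\sum_{t>t_0}\mathbb I\{t\text{ busy}\}\,e^{-(Z(t-1)-Z(t_0))/2}\le\frac1{1-\varrho}.$$
Apply this at the first entry of $Z$ into a unit interval, if there is one. The mean number of busy slots that start in that interval is at most $e^{1/2}/(1-\varrho)$. Summing over the unit intervals below $A$,
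$$\mathbb E[Z(\eta)-A]\le K\sum_{k\ge0}\mathbb E_1\Big[\Big(\sum_\ell|\xi_{1,\ell}|-k\Big)^+\Big]\le K.\tag{7.7}$$

In this subsection only, let $W_\ell$ be the first time that the post-change sum of sensor $\ell$ exceeds $b_\ell$. Let $G'_\ell$ be the number of slots it skips after $W_\ell$. At time $W_\ell$ we have $C_\ell>b_\ell$, so (7.2) gives $\mathbb E[G'_\ell]\le e^{-b_\ell}m_\ell\le K$. By (7.3),
$$g(\eta,W)\le B(\eta)+\sum_\ell D_\ell G'_\ell\le A-M(\eta)+\Big[Z(\eta)-A+\Xi+\sum_\ell D_\ell G'_\ell\Big].$$
The bracket is nonnegative and has mean at most $K\lambda$. By (7.1), (7.4) and Jensen's inequality given $W$,
$$\mathbb E[\eta]\le\mathbb E[T(A-M(\eta),W)]+K\lambda\le\mathbb E[T(A,W)]+K\lambda .$$
Finally, $W_\ell$ is at most $G_\ell$ plus the number of observations taken up to $W_\ell$. Therefore
$$\mathbb E[\eta]\le\mathbb E[T(A,G)]+K\lambda\le\Psi(A)+K\lambda .$$
The bound does not depend on $\theta$, $\gamma$ or the history. This proves the upper bounds in both theorems.

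### 7.3. The lower bound in Theorem 5.1

Take a feasible policy. We may assume that $\mathsf{WADD}\le\Psi(A)$. Choose $n$ such that $\mathbb E^\theta_\infty[\mathcal N_n]+1\le3\alpha n$ for all $\theta$, and then take $N$ large.

Apply Lemma 7.2 to each sensor, obtaining weights $\pi_{j,\ell}$. Independently for each $\ell$, draw a slot $J_\ell\in(n,N]$ and a trajectory from the law in that lemma. Draw $\gamma$ independently and uniformly from $\{1,\dots,n\}$, and set
$$\theta_\ell=J_\ell+1-\gamma\in\{1,\dots,N\}.$$
Run the fusion center with these offsets, and call the joint law $\mathbb Q$. On each value of $(\theta,\gamma)$, it is $\mathbb P^\theta_\gamma$ multiplied by the $\mathcal F_{\gamma-1}$-measurable weight $n^{-1}\prod_\ell\pi_{\gamma-1+\theta_\ell,\ell}$. Here $\pi_{j,\ell}=0$ for $j\notin(n,N]$.

Write $\tau=\tau_\gamma-\gamma+1$ and $R=R_\gamma$. On $\{\tau_\gamma<\infty\}$, the likelihood ratio of $\mathbb P^\theta_\gamma$ to $\mathbb P^\theta_\infty$ at the alarm is $e^{Z(\tau)}$. The weights are at most $K\beta_*^{-4}/N$ and vanish off marked slots. So (7.6) gives
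$$\mathbb E_{\mathbb Q}\Big[\frac{e^{-Z(\tau)}}{R(R+1)}\Big]\le\frac1n\Big(\frac{K\beta_*^{-4}}N\Big)^L\sum_{\theta\in\{1,\dots,N\}^L}\mathbb E^\theta_\infty[\mathcal N_n+1].$$
Hence
$$\mathbb E_{\mathbb Q}\Big[\frac{e^{A-Z(\tau)}}{R(R+1)}\Big]\le K\beta_*^{-4L}.\tag{7.8}$$
Lemma 7.3 now gives $\mathsf{WADD}\ge\mathbb E_{\mathbb Q}[\tilde T(W)]-K\lambda$.

The wake-up times are independent under $\mathbb Q$. By Lemma 7.2 we can replace them, one at a time, by the $E_\ell$, losing at most $K$ each time. Lemma 7.4(b) then yields
$$\mathsf{WADD}\ge\mathbb E[\tilde T(E)]-K\lambda\ge\Psi(A)-K\lambda .$$
This proves Theorem 5.1. ∎

### 7.4. The lower bounds in Theorem 5.2

Again we may assume that $\mathsf{WADD}\le\Psi(A)$. Now $\theta=0$, and we start the statistics $H$ at $n=0$. Let $z_N$ be the mean number of marked slots in $[1,N]$ under $\mathbb P_\infty$. For large $N$ it is at least $N/(2c_1)$, and also at least $(1-2\beta_*)N$.

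Let $\mathbb Q$ be the mixture of the laws $\mathbb P_{j+1}$, $1\le j\le N$, with weights $\mathbb I\{j\text{ is marked}\}/z_N$. By (7.6), the bound (7.8) holds for large $N$. So Lemma 7.3 gives $\mathsf{WADD}\ge\mathbb E_{\mathbb Q}[\tilde T(W)]-K\lambda$.

Consider a sensor with $\beta<1/4$ and an integer $1\le t\le m$. By a change of measure, (7.5) and Lemma 7.1(b), for large $N$,
$$\mathbb Q(\sigma_{\gamma-1}=\gamma-1+t)\le\frac1{z_N}\,\mathbb E_\infty\sum_{\text{crossings }j\le N+t}e^{\tilde H_j}\le\frac{(1+\beta)(N+t)}{(1-2\beta)Nm}\le\frac1{m'} .$$
Consequently $\mathbb Q(W_\ell\le um'_\ell)\le u$ for $0\le u<1$. This also holds when $m'_\ell=0$, since $W_\ell\ge1$.

Let $U$ be the largest $u\le1$ such that $W_\ell\ge um'_\ell$ for all $\ell$. A union bound gives $\mathbb E_{\mathbb Q}[U]\ge1/(2L)$. By monotonicity and concavity,
$$\mathbb E_{\mathbb Q}[\tilde T(W)]\ge\mathbb E_{\mathbb Q}[\tilde T(Um')]\ge\Big(1-\frac1{2L}\Big)\tilde T(0)+\frac1{2L}\tilde T(m').$$
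Lemma 7.4 and Jensen's inequality give
$$\tilde T(0)\ge A/D-K,\qquad \tilde T(m')\ge\mathbb E[\tilde T(E)]-K\ge\Psi(A)-K\lambda .$$
This proves the first bound.

If $A\ge2D\max_\ell m_\ell$, apply Lemma 7.4(c) to the vector with coordinates $\min\{W_\ell,m'_\ell\}$. These have means at least $m'_\ell/2$, so
$$\mathbb E_{\mathbb Q}[\tilde T(W)]\ge\frac AD+\frac1{2D}\sum_\ell D_\ell m_\ell-K .$$
Together with (5.1), this proves the second bound. ∎

### 7.5. The lemmas

The first two lemmas concern one sensor with an arbitrary sampling rule that satisfies $\mathsf{PDC}\le\beta$, and a fixed starting slot $n$. Define weights by $\omega_n=1$, $\omega_j=1$ at a crossing, and $\omega_j=(1-e^{\tilde H_j})^+$ otherwise.

**Lemma 7.1.** *(a) For $j\ge n$,*
$$e^{H_j}=\sum_{k=n}^j\omega_k\,e^{\Lambda_j-\Lambda_k}\,\mathbb I\{\sigma_k>j\}.$$
*(b) The constant $K_1$ can be chosen, depending only on the densities, so that for all large $N$,*
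$$\mathbb E_\infty\sum_{\text{crossings }j\le N}e^{\tilde H_j}\ \le\ \mathbb E_\infty\sum_{k=n}^N\omega_k\ \le\ \frac{(1+\beta)N}m .$$

*Proof.* The definitions give
$$e^{H_j}=\omega_j+e^{\tilde H_j}\,\mathbb I\{j\text{ is not a crossing}\}.$$
Part (a) follows by induction. Taking expectations, using $\mathbb E_\infty[e^{\tilde H_j}]=\mathbb E_\infty[e^{H_{j-1}}]$, and summing over $j$ gives the first inequality in (b).

The observations taken after slot $n$ split into i.i.d. cycles, each distributed as the random walk run until its exit time $\nu$ from $[0,b]$. Weight is produced only at the end of a cycle, and its mean is
$$\mathbb E_\infty\big[1-e^{\Sigma_\nu}\mathbb I\{\Sigma_\nu<0\}\big]=\mathbb P_1(\Sigma_\nu>b)\le\frac q{1-e^{-b}},$$
by the last bound in (7.2). Since $\mathbb P_\infty(\Sigma_\nu>b)\le e^{-b}$, the Cauchy-Schwarz inequality gives
$$c-\mathbb E_\infty[\nu]\le\mathbb E_\infty[\tau_-;\Sigma_\nu>b]\le Ke^{-b/2}.$$
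So for $K_1$ large, the ratio $\kappa_b$ of mean weight to mean cycle length is at most $\kappa(1+\beta/2)$.

Let $\Omega(y)\le y$ be the weight produced by the first $y$ observations. By the strong law and bounded convergence, $\mathbb E_\infty[\max_{y\le N}|\Omega(y)-\kappa_by|]=o(N)$. The mean number of observations taken up to slot $N$ is at most $\beta N+o(N)$. The mean total weight is therefore at most $\kappa_b\beta N+o(N)$, which proves (b). ∎

**Lemma 7.2.** *For all large $N$ there are $\mathcal I_j$-measurable variables $\pi_j$, $n<j\le N$, which vanish unless $j$ is marked and satisfy*
$$0\le\pi_j\le\frac{K\beta^{-4}}N,\qquad\sum_j\mathbb E_\infty[\pi_j]=1,$$
*with the following property. Define the joint law of a slot $J$ and a trajectory by $\mathbb Q(J=j,\,\cdot\,)=\mathbb E_{j+1}[\pi_j;\,\cdot\,]$. Then, for every nondecreasing, concave, $1$-Lipschitz function $\varphi$ on $[0,\infty)$,*
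$$\mathbb E_{\mathbb Q}[\varphi(W)]\ge\mathbb E[\varphi(E)]-K,$$
*where $E$ is exponential with mean $m$.*

*Proof.* If $\beta\ge1/4$, take $\pi_j$ proportional to the indicator that $j$ is marked. The last inequality holds because $m\le K$. From now on let $\beta<1/4$.

Let $F_k$ be the number of skipped slots in $(k,\min\{\sigma_k,N\}]$. A crossing is never a skipped slot, so $\sigma_k-k\ge F_k+1$. For $i\ge1$ and $n<j\le N$, define
$$u_i=\sum_{k=n}^N\mathbb E_{k+1}[\omega_k;\,F_k\ge i],$$
$$\psi_{j,i}=\sum_{k=n}^{j-1}\omega_ke^{\Lambda_j-\Lambda_k}\,\mathbb I\{\sigma_k>j,\ j\text{ is the $i$th skipped slot after }k\}.$$
The density of $\mathbb P_{k+1}$ with respect to $\mathbb P_{j+1}$ is $e^{\Lambda_j-\Lambda_k}$. On the event in the last indicator, $\sigma_k=\sigma_j$ and $F_k=i+F_j$. Hence
$$\sum_j\mathbb E_{j+1}[\psi_{j,i};\,F_j\ge r]=u_{i+r},\qquad r=0,1,2,\dots\tag{7.9}$$

A skipped slot has weight zero, so Lemma 7.1(a) gives $\sum_i\psi_{j,i}=(1-S_j)e^{H_j}$. This lies between $1-S_j$ and $(1-S_j)e^b$. The sequence $u_i$ is nonincreasing. By Lemma 7.1(b), (7.9) with $r=0$, and the duty cycle constraint, for large $N$,
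$$u_1\le\frac{(1+\beta)N}m,\qquad\sum_iu_i\ge(1-2\beta)N.\tag{7.10}$$

We will choose a set $\mathcal J$ of indices with $u(\mathcal J)=\sum_{i\in\mathcal J}u_i\ge\beta N/(2m)$, and put
$$\pi_j=\frac1{u(\mathcal J)}\sum_{i\in\mathcal J}\psi_{j,i}.$$
These weights are supported on skipped slots, and $\pi_j\le2me^b/(\beta N)\le K\beta^{-4}/N$. By (7.9) they are normalized, and
$$\mathbb Q(F_J\ge r)=\frac1{u(\mathcal J)}\sum_{i\in\mathcal J}u_{i+r}.$$
We claim that $\mathcal J$ can be chosen so that
$$\mathbb E_{\mathbb Q}[\min\{F_J+1,y\}]\ge m'(1-e^{-y/m'})\qquad\text{for all }y\ge0.\tag{7.11}$$
Note that the right side increases with $m'$. Let $i_0$ be the first index with $u_{i_0}\le\beta N/(2m)$.

*Case 1: $\sum_{i\ge i_0}u_i\ge\beta N$.* Take $\mathcal J=\{i:i\ge i_0\}$. Then $\mathbb Q(F_J=r)=u_{i_0+r}/u(\mathcal J)\le1/(2m)$ for every $r$. The left side of (7.11) is thus at least
$$\int_0^y\Big(1-\frac x{2m}\Big)^+dx=m\Big[1-\Big(\Big(1-\frac y{2m}\Big)^+\Big)^2\Big]\ge m(1-e^{-y/m}).$$

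*Case 2: $\sum_{i\ge i_0}u_i<\beta N$.* By (7.10), $\sum_{i<i_0}u_i\ge(1-3\beta)N$. For real $x\ge1$, put
$$\bar u(x)=u_{\lfloor x\rfloor}\mathbb I\{x<i_0\},\qquad\Gamma(x)=\int_x^\infty\bar u(z)\,dz .$$
The ratio $\Gamma/\bar u$ attains its maximum $\mu$ over $[1,i_0)$ at an integer $i^*$. By (7.10),
$$\mu\ge\frac{\Gamma(1)}{u_1}\ge\frac{1-3\beta}{1+\beta}\,m\ge m'.$$
Take $\mathcal J=\{i^*\}$, for which $u(\mathcal J)>\beta N/(2m)$. Almost everywhere $\Gamma'=-\bar u\le-\Gamma/\mu$, so $\Gamma(i^*+y)\le\Gamma(i^*)e^{-y/\mu}$. Also $\mathbb Q(F_J+1>x)\ge\bar u(i^*+x)/u_{i^*}$. The left side of (7.11) is thus at least
$$\frac{\Gamma(i^*)-\Gamma(i^*+y)}{u_{i^*}}\ge\mu(1-e^{-y/\mu}).$$

This proves (7.11). Its right side equals $\mathbb E[\min\{m'E/m,y\}]$. The function $x\mapsto\varphi(\min\{x,\lceil m^2\rceil\})$ is a constant plus a nonnegative mixture of the functions $x\mapsto\min\{x,y\}$. Therefore
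$$\mathbb E_{\mathbb Q}[\varphi(W)]\ge\mathbb E\big[\varphi(\min\{m'E/m,\lceil m^2\rceil\})\big]\ge\mathbb E[\varphi(E)]-(m-m')-me^{-m}.$$
The last two terms are bounded by $K$. ∎

**Lemma 7.3.** *Consider a policy with $\mathsf{WADD}\le\Psi(A)$. Let $\mathbb Q$ be a probability measure obtained by mixing the laws $\mathbb P^\theta_\gamma$, $\theta\in\Theta$, with $\mathcal F_{\gamma-1}$-measurable weights that vanish unless $\gamma-1$ is marked. Suppose that (7.8) holds. If $A\ge K_0\lambda$ with $K_0$ large enough, then*
$$\mathsf{WADD}\ge\mathbb E_{\mathbb Q}[\tilde T(W)]-K\lambda .$$

*Proof.* All expectations are under $\mathbb Q$. The weights depend only on the pre-change history, so $\mathbb E[\tau]\le\mathsf{WADD}+1<\infty$, and (7.3) and (7.4) remain valid.

We first show that almost $A$ nats have been collected at the alarm. Let $Y$ be the variable whose mean is bounded in (7.8). Then $(A-Z(\tau))^+\le\log(1+Y)+2\log(1+R)$, and Jensen's inequality gives
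$$\mathbb E[(A-Z(\tau))^+]\le K\lambda+2\log(1+\mathbb E[R]).$$
Let $G$ be the number of slots skipped by sensor 1 among the first $\tau$. Each other marked slot after the change is a descending ladder epoch of its post-change random walk. So $\mathbb E[R]\le\mathbb E[G]+1/q_1<\infty$. By Wald's identity and (5.1),
$$D_1\mathbb E[G]\le D\,\mathbb E[\tau]-\mathbb E[Z(\tau)]\le K/\beta_*+\mathbb E[(A-Z(\tau))^+].$$
These inequalities imply $\mathbb E[R]\le K/\beta_*+K\log(1+\mathbb E[R])$. Hence
$$\mathbb E[R]\le K/\beta_*,\qquad\mathbb E[(A-Z(\tau))^+]\le K\lambda.\tag{7.12}$$

Next we bound the probability of an alarm before any sensor wakes. On $\{\tau<\min_\ell W_\ell\}$, (7.5) gives $Z(\tau)\le\sum_\ell b_\ell$. By Markov's inequality,
$$\mathbb Q\big(\tau<\min_\ell W_\ell\big)\le\mathbb Q(R>\beta_*^{-3})+\mathbb Q\Big(Y\ge\tfrac12\beta_*^6\,e^{A-\sum_\ell b_\ell}\Big)\le K\beta_*^2+e^{K\lambda-A}.$$
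For $K_0$ large this is at most $K\beta_*^2$. Since $W_\ell\le K\beta_*^{-2}$, (7.1) yields
$$\mathbb E[\tau]\ge\mathbb E[T(g(\tau,W),W)]-K.\tag{7.13}$$

Finally, let $\eta$ be the smaller of $\tau$ and the first $t$ with $B(t)\ge2A$. Then $B(\eta)\le2A+D$. By (7.4), given $W$, the variable $M(\eta)$ has mean zero and variance at most $s^2$. Considering the cases $\eta=\tau$ and $\eta<\tau$ separately, we get from (7.3)
$$g(\tau,W)\ge B(\eta)\ge A-M(\eta)-\Big[\Xi+(A-Z(\tau))^++(-M(\eta)-A)^+\Big].$$
The last term in the bracket is at most $M(\eta)^2/(4A)$. So the bracket has mean at most $K\lambda$, by (7.3) and (7.12). With (7.13), this gives
$$\mathbb E[\tau]\ge\mathbb E[T(A-M(\eta),W)]-K\lambda .$$
Lemma 7.4(a), applied conditionally on $W$, completes the proof. ∎

**Lemma 7.4.** *Let $A\ge1$.*

*(a) If $\mathbb E[X]=0$ and $\mathbb E[X^2]\le s^2$, then $\mathbb E[T(A+X,w)]\ge\tilde T(w)$.*

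*(b) $\mathbb E[\tilde T(E)]\ge\Psi(A)-K\lambda$.*

*(c) If $2D\max_\ell w_\ell\le A$, then $\tilde T(w)\ge(A+\sum_\ell D_\ell w_\ell)/D-K$.*

*Proof.* The function $T(\cdot,w)$ is concave and piecewise linear. Let $\mu_w$ be the measure that puts at each of its corners the drop in slope there. Its total mass is at most $1/D_*$. For integrable $X$ with mean zero,
$$T(A,w)-\mathbb E[T(A+X,w)]=\frac12\int\big(\mathbb E|X-(x-A)|-|x-A|\big)\,\mu_w(dx).$$
Under the conditions of (a), $\mathbb E|X-y|\le\sqrt{s^2+y^2}$, while direct integration gives $\mathbb E|s\chi-y|=\sqrt{s^2+y^2}$. This proves (a). It also gives
$$T(A,w)-\tilde T(w)\le\int\frac{s^2}{2(s+|x-A|)}\,\mu_w(dx).\tag{7.14}$$
Since $s^2\le KA$, the region $|x-A|\ge A/2$ contributes at most $K$ to this integral.

On $(0,\infty)$, the function $T(\cdot,w)$ is the inverse of $g(\cdot,w)$. Its corners there are among the points $g(w_\ell,w)\le Dw_\ell$. Under the condition of (c) no corner exceeds $A/2$, and $T(A,w)=(A+\sum_\ell D_\ell w_\ell)/D$. This proves (c).

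For (b), let $\bar m=\max_\ell m_\ell$, and fix all coordinates of $E$ except $E_\ell$. The corner $g(E_\ell,E)$ is at most $DE_\ell$, and where it is positive it increases in $E_\ell$ with slope at least $D_*$. Its density at $x>0$ is therefore at most
$$\frac{e^{-x/(Dm_\ell)}}{D_*m_\ell}\le\frac Kx\,e^{-x/(2D\bar m)}.$$
So the mean contribution of the region $|x-A|<A/2$ to (7.14), with $w=E$, is at most
$$\frac KA\,e^{-A/(4D\bar m)}\,s^2\log\Big(1+\frac A{2s}\Big)\le Ke^{-A/(4D\bar m)}\log(2+A).$$
Since $\log(2+A)\le\log(2+\bar m)+A/\bar m$ and $\bar m\le K/\beta_*$, this is at most $K\lambda$. ∎

## 8. CONCLUSIONS

We determined the trade-off among delay, false alarm rate and duty cycles for a network of unsynchronized sensors without feedback, up to an error that is logarithmic in the smallest duty cycle. To this accuracy, a sensor enters the answer through two numbers: the rate $\kappa_\ell\beta_\ell$ at which it can wake up, and the rate $D_\ell$ at which it collects information afterwards. A single local rule with memoryless sleep is optimal throughout this range, for every set of affected sensors.

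Two questions remain open. With a common clock, staggered schedules do strictly better, and we have found the delay due to sleep only up to a constant factor. Also, the sharp lower bound uses the worst-case history in Lorden's criterion, so it does not give the optimal delay under the criterion of Pollak (1985).
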